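\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bar{\lambda}}

\begin{document}
\title{The exact threshold for secrecy of remote state estimation under undetectable hacking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports the state of an unstable linear Gaussian process to a remote estimator over a packet-dropping channel with lossy acknowledgments (ACKs). An adversary intercepts packets and has planted malware in the sensor. We determine when the estimator can keep its averaged mean-square error bounded while every attack that escapes certain detection leaves the adversary's error unbounded. The channels are independent and memoryless with known parameters, and the estimator's channel is good enough to track the process. Let $\lambda$ and $\lambda_e$ be the probabilities that a packet reaches the estimator and the adversary. Let $\lambda_a$ and $\lambda_h\geq\lambda_a$ be the probabilities that an ACK reaches the sensor and the attacking party. We prove that such perfect secrecy is attainable if and only if $\lambda_e<\max\{\lambda,\lambda_a/\lambda_h\}$. If the inequality fails, every protocol, with any coding and with its keys disclosed by the intrusion, admits an attack that leaves the law of the estimator's observations unchanged and matches its accuracy. If it holds, a deterministic schedule and a test on arrival times defeat all causal malware: almost surely, either an alarm is raised or the adversary's empirical mean-square error grows at least polynomially. For $\lambda_e\lambda_h<\lambda_a$, we also construct a schedule whose secrecy survives small errors in the channel model.
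\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} sensors in cyber-physical systems broadcast data that their operators wish to keep confidential. The same sensors can be infected by malware. After an infection, the stored keys are no longer secret and the sensor need not follow its protocol. The operator's remaining defense is to inspect the traffic that arrives. It is therefore important to know whether a protocol can force any useful espionage to reveal itself.

Secrecy against a passive eavesdropper is well understood. Tsiamis et al.\ \cite{tgp17} called a scheme perfectly secret if the user's expected error is bounded and the eavesdropper's is not. They achieved this by withholding packets when the user has the better channel. Leong et al.\ \cite{leong} removed that requirement with a threshold policy driven by reliable acknowledgments (ACKs), and state-secrecy codes \cite{tgp20} use ACKs to obtain stronger guarantees. The ACKs then become a target for active eavesdroppers \cite{ding}. Kennedy et al.\ \cite{kfq} studied an intruder that blocks the ACK of every packet it has missed, and detected it through the resulting fall in the ACK rate.

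Our starting point is the work of Lu, Quevedo, Gupta and Dey \cite{lu}, in which the adversary reprograms the sensor's transmission policy. They regard an attack as stealthy if it changes the law of a finite window of receptions by at most a fixed Kullback-Leibler (KL) tolerance. They prove that perfect secrecy is attainable with reliable ACKs. With lossy ACKs they prove the opposite for policies based on the holding time, provided that the adversary's channel can track the process.

A fixed tolerance, however, admits attacks that a patient estimator will eventually detect. Thus \cite{lu} leaves open what can be gained by hacking that really goes undetected. It also leaves open whether coding helps the defender, and whether the adversary gains by overhearing ACKs, rewriting packets or signaling through their timing.

In this paper we settle the attainability of perfect secrecy with all these possibilities allowed. We consider an unstable process that the estimator's channel can track, and independent Bernoulli channels with known parameters. Packets reach the estimator and the adversary with probabilities $\lambda$ and $\lambda_e$. ACKs reach the sensor with probability $\lambda_a$, and become known to the attacking party with probability $\lambda_h\geq\lambda_a$. We show that perfect secrecy is attainable exactly when
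\begin{equation}
\lambda_e<\max\Big\{\lambda,\ \frac{\lambda_a}{\lambda_h}\Big\}. \label{main}
\end{equation}
In the channel model of \cite{lu} we have $\lambda_h=\lambda_a$, so secrecy is attainable for every $\lambda_a>0$ and $\lambda_e<1$. ACK dropouts alone therefore do not destroy secrecy. What matters is whether the attacker hears ACKs that an honest sensor would have lost. If it hears all of them, secrecy requires that the forward channel or the ACK channel be better than the adversary's.

Several earlier ideas are related to ours. The attack we use is the selective blocking of \cite{kfq}, recalibrated to be invisible. Its analysis resembles the simulatability condition of Maurer and Wolf \cite{mw}. Undetectable replacement of an algorithm is studied in cryptography \cite{bpr}, and false ACKs from a dishonest receiver are treated in \cite{czap}. Stealth is measured by a KL rate in \cite{bai}. Covert control of finite Markov decision processes is analyzed in \cite{santi25,santi26}, where the monitor sees the state and the rewards are bounded; neither holds here. Our test uses signed weights to undo erasures, a device known from population recovery \cite{ms}. The difficulty in our setting is that the sender reacts adversarially to feedback which the monitor cannot see.

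The contributions, under the assumptions above, are the following.
\begin{itemize}
\item If (\ref{main}) fails, one simple attack defeats every protocol whose keys the intrusion discloses. It has zero KL divergence and gives the adversary the estimator's own error law (Theorem \ref{attack}).
\item If (\ref{main}) holds, a deterministic finite-state schedule and an explicit sequential test defeat every causal attack. The adversary's error is at least a power of $1/\epsilon$ for attacks of small KL rate $\epsilon$ (Theorem \ref{exact}).
\item For scheduling policies, we find the critical moment order in $[0,2]$ above which the adversary's error can be made unbounded. It jumps at $\lambda_e\lambda_h=\lambda_a$ (Corollary \ref{order}).
\item If $\lambda_e\lambda_h<\lambda_a$, a single policy and test work for all channels close to the nominal one, including correlated channels with memory (Theorem \ref{robust}).
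\end{itemize}

Section \ref{sec2} formulates the problem and Section \ref{sec3} introduces two reference policies. Section \ref{sec4} constructs the attack. Section \ref{sec5} constructs the tests and proves (\ref{main}). Section \ref{sec6} gives an example and Section \ref{sec7} concludes. The longer proofs are in the appendices.

Notations: $x_{i:j}=(x_i,\dots,x_j)$, $\|\cdot\|$ is the Euclidean norm, and $\one$ is an indicator. We write $\bl=1-\lambda$ and $\bl_e=1-\lambda_e$, and set $0^0=1$. The symbols $\Pb_0,\E_0$ refer to operation without an intrusion, and $\Pb,\E$ to operation under an attack.

\section{Problem formulation}\label{sec2}
\subsection{System model}
The process and its measurements are
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb{R}^{n_s}$. The vectors $x_0,w_k,v_k$ are independent, zero-mean and Gaussian, and the noise covariances are $Q\geq0$ and $R>0$. The pair $(C,A)$ is observable and $(A,\sqrt{Q})$ is controllable. Let $\rho$ be the spectral radius of $A$, and let $\hat{x}_k^s$ be the sensor's Kalman estimate.

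In slot $k\geq1$ the sensor either sends a packet $z_k$ ($\nu_k=1$) or is silent ($\nu_k=0$). The channels are described by $\omega_k=(\gamma_k,\gamma_k^e,h_k,\theta_k)$. Its entries are Bernoulli variables with means $\lambda$, $\lambda_e$, $\lambda_h$ and $\lambda_a/\lambda_h$, independent of each other, across time, and of the process. They act as follows:
\begin{itemize}
\item the estimator receives the packet, and sends an ACK, if $r_k\triangleq\nu_k\gamma_k=1$;
\item the adversary intercepts the packet if $\nu_k\gamma_k^e=1$;
\item the attacking party hears the ACK if $r_kh_k=1$;
\item the sensor's own radio gets the ACK if $a_k\triangleq r_kh_k\theta_k=1$.
\end{itemize}
Thus an ACK reaches the sensor with probability $\lambda_a$. The case $\lambda_h=\lambda_a$ is the model of \cite{lu}, and $\lambda_h=1$ corresponds to public ACKs.

\begin{assum}\label{as}
Throughout, $0<\lambda,\lambda_e<1$, $0<\lambda_a\leq\lambda_h\leq1$, $\rho>1$ and $\rho^2\bl<1$.
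\end{assum}
The last inequality is the usual condition for tracking the process at all \cite{schenato}.

\subsection{Problem setup}
A \emph{protocol} chooses $(\nu_k,z_k)$ as a function of $y_{0:k}$, $a_{1:k-1}$, private randomness, and a random key $V$ shared with the estimator. It also specifies an estimate $\hat{x}_k$ as a function of $V$ and $\mathcal{I}_k=(r_j,r_jz_j)_{j\leq k}$. Packets may have any size, and all functions are measurable. A \emph{scheduling policy} is a protocol in which $z_k=\hat{x}_k^s$ and $\nu_k$ does not depend on the measurements.

An \emph{attack} has a random seed $U$ that is independent of the process and the channels. The seed contains $V$, since the intrusion discloses stored keys. The malware and the adversary share the seed and the outcomes
\begin{equation*}
o_j=(\nu_j,\ r_jh_j,\ a_j,\ \nu_j\gamma_j^e).
\end{equation*}
In particular, as in \cite{lu}, the malware learns which packets were intercepted. It chooses $(\nu_k,z_k)$ as an arbitrary function of $(U,x_{0:k},y_{0:k},o_{1:k-1})$, defined for all binary histories. The adversary's estimate $\hat{x}_k^e$ is an arbitrary function of $U$, $o_{1:k}$ and the packets intercepted so far. We regard this function as part of the attack. The malware can therefore forge packets and can encode the state in the transmission times.

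Let $\tilde{x}_k=x_k-\hat{x}_k^e$. For $q>0$ define
\begin{align*}
J_l&=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\E_0\|x_k-\hat{x}_k\|^2,\\
J_e^{(q)}&=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\E\|\tilde{x}_k\|^q,\qquad J_e=J_e^{(2)}.
\end{align*}

\begin{defn}
An attack is \emph{stealthy} if the laws of $(V,\mathcal{I}_\infty)$ under $\Pb$ and $\Pb_0$ are not mutually singular. It is \emph{perfectly stealthy} if these laws are equal. A protocol attains \emph{perfect secrecy} if $J_l<\infty$ and every stealthy attack has $J_e=\infty$.
\end{defn}

A stealthy attack need only avoid being identified with certainty, whereas a perfectly stealthy attack leaves no evidence. Our defenses handle the first kind and our attack is of the second kind. Hence (\ref{main}) is also the threshold for every notion of stealth between the two.

We write $\F_s$ for the $\sigma$-field generated by $x_{0:s}$, $y_{0:s}$, $\omega_{1:s}$ and all keys, seeds and private randomness.

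\section{Estimation performance before an intrusion}\label{sec3}
Under a scheduling policy, let the holding time $\eta_k$ be the number of slots since the last reception. The natural estimate is $A^{\eta_k}\hat{x}^s_{k-\eta_k}$, where time $0$ counts as a reception of the value $0$. The adversary's holding time $\eta_k^e$ and natural estimate are defined in the same way.

\begin{lem}\label{growth}
There are constants $c_0,c_1>0$ with the following properties.
\begin{itemize}
\item[i)] Let $\mathcal{H}\supseteq\F_s$ be independent of $(w_k)_{k\geq s}$, and let $\xi$ be $\mathcal{H}$-measurable. For $n\geq1$ and $\varepsilon>0$,
\begin{equation}
\Pb\big(\|x_{s+n}-\xi\|<c_0\varepsilon\rho^n\mid\mathcal{H}\big)\leq\varepsilon. \label{anti}
\end{equation}
In particular, $\E[\|x_{s+n}-\xi\|^2\mid\mathcal{H}]\geq c_0^2\rho^{2n}/8$.
\item[ii)] If the holding time is independent of the process and its measurements, then, given that it equals $n$, the natural estimate has mean-square error at most $c_1(n+1)^{2n_s}\rho^{2n}$.
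\end{itemize}
\end{lem}
\begin{proof}
Let $u$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho$. Controllability gives $u^*Qu>0$. Given $\mathcal{H}$, the vector $x_{s+n}$ is Gaussian with covariance at least $A^{n-1}Q(A^\top)^{n-1}$. Its standard deviation in some real direction is therefore at least $c_0\rho^n$, where $c_0=\sqrt{u^*Qu}/\rho$. Bounding the Gaussian density gives (\ref{anti}), and $\varepsilon=1/2$ gives the moment bound.

Part ii) holds because the Kalman error covariances are bounded and $\|A^i\|=O((i+1)^{n_s-1}\rho^i)$.
\end{proof}

We use two deterministic finite-state scheduling policies. Both divide time into blocks of $L$ slots.

\textbf{Policy 1 (periodic):} The sensor transmits in the first $d$ slots of every block.

\textbf{Policy 2 (block threshold):} The sensor starts awake. In an awake block it transmits in all $L$ slots. If at least one ACK arrives during that block, it sleeps through the next $t$ blocks and then wakes. Otherwise it stays awake. We put $B=(t+1)L$.

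For $L=1$, Policy 2 is the threshold policy of \cite{leong,lu}. For $L>1$ it has an additional property that our test will exploit: a single reception commits the sensor to transmit for the rest of the block.

\begin{prop}\label{stable}
Policy 1 has $J_l<\infty$ if $\rho^{2L}\bl^d<1$. Policy 2 has $J_l<\infty$ for all $L$ and $t$.
\end{prop}
\begin{proof}
Under Policy 1, $\Pb_0(\eta_k\geq n)\leq\bl^{d\lfloor n/L\rfloor}$. Under Policy 2, the sensor transmits in every slot from $B$ slots after a reception until the next reception. Hence $\Pb_0(\eta_k\geq n)\leq\bl^{n-B}$. Now apply Lemma \ref{growth} ii).
\end{proof}

\section{A perfectly stealthy malicious policy}\label{sec4}
Suppose that $\lambda_e\lambda_h\geq\lambda_a$. The attacker then hears so many ACKs that it can discard those of all packets it missed and still supply the nominal ACK rate.

\textbf{Masking attack:} Draw independent Bernoulli variables $\xi_k$ with mean $\lambda_a/(\lambda_e\lambda_h)$. Run the original protocol, but replace its input $a_k$ by $\nu_k\phi_k$, where
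\begin{equation*}
\phi_k=\gamma_kh_k\gamma_k^e\xi_k.
\end{equation*}
The product $\nu_k\phi_k$ can be computed from $o_k$ and the seed.

\begin{thm}\label{attack}
\textbf{(Simulation of the estimator):} If $\lambda_e\lambda_h\geq\lambda_a$, the masking attack is perfectly stealthy against every protocol. If also $\lambda_e\geq\lambda$, the adversary has an estimate such that $(x_k,\hat{x}_k^e)_{k\geq1}$ has the same law under $\Pb$ as $(x_k,\hat{x}_k)_{k\geq1}$ has under $\Pb_0$. In particular, $J_e=J_l$.
\end{thm}
\begin{proof}
Without an intrusion, the record $(V,\mathcal{I}_\infty)$ is a fixed function $\Psi$ of the measurements, the protocol's randomness, and the i.i.d.\ pairs $(\gamma_k,\gamma_kh_k\theta_k)$. The sensor's actions depend on these pairs only through their second entries. Each pair takes the values $(1,1)$, $(1,0)$, $(0,0)$ with probabilities
\begin{equation}
\lambda\lambda_a,\qquad\lambda(1-\lambda_a),\qquad\bl. \label{pair}
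\end{equation}
Under the attack, the record is $\Psi$ evaluated at the pairs $(\gamma_k,\phi_k)$. These are also i.i.d.\ with law (\ref{pair}), and are independent of the other arguments and of the state. This proves perfect stealth.

Now let $\lambda_e\geq\lambda$. Since $\lambda_a\leq\lambda_e\lambda_h<1$, we can draw independent Bernoulli variables $\xi_k'$ with mean $(\lambda-\lambda\lambda_a)/(\lambda_e-\lambda\lambda_a)$. Put
\begin{equation*}
\gamma_k'=\phi_k+(\gamma_k^e-\phi_k)\xi_k'.
\end{equation*}
The pairs $(\gamma_k',\phi_k)$ again have law (\ref{pair}). The adversary knows $\nu_k\gamma_k'$, and it has intercepted every packet with $\nu_k\gamma_k'=1$. By keeping only those packets, it obtains $\Psi$ evaluated at $(\gamma_k',\phi_k)$. It then applies the estimator's own rule to this record.
\end{proof}

If $\lambda_e<\lambda$, this simulation is not available. Against scheduling policies, the attack still keeps lower moments bounded.

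\begin{prop}\label{lowmoment}
Let $\lambda_e\lambda_h\geq\lambda_a$ and $\varsigma=\min\{1,\log\bl_e/\log\bl\}$. For every scheduling policy with $J_l<\infty$, the masking attack with the natural estimate has $J_e^{(q)}<\infty$ for all $0<q<2\varsigma$.
\end{prop}
\begin{proof}
See Appendix \ref{app_low}.
\end{proof}

\section{Synthesis of a secure reference policy}\label{sec5}
We now take the estimator's side. We seek statistics of the arrival times that are small on average for an honest sensor, and that malware can keep small only by leaving the adversary with large errors.

\subsection{Certificates and sequential tests}
\begin{defn}
Let $B$ be a positive integer, $0<p\leq1$, $\Gamma>0$ and $\Lambda\geq\max\{2,1/p\}$. A policy has a \emph{$(B,p,\Gamma,\Lambda)$-certificate} if, for each $N\geq1$, there is a function $W_N:\{0,1\}^{NB}\to[-\Lambda^N,\Lambda^N]$ with the following properties. For every multiple $s$ of $B$, the variable $W=W_N(r_{s+1:s+NB})$ satisfies
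\begin{equation}
\E_0[W\mid\F_s]\leq\tfrac14, \label{C1}
\end{equation}
and, under every attack,
\begin{multline}
\Pb\big(\|\tilde{x}_{s+NB}\|\geq c_0\Gamma^N/4\mid\F_s\big)\\
\geq p^N\big(\tfrac34-\E[W\mid\F_s]\big). \label{C2}
\end{multline}
\end{defn}

\textbf{Sequential test:} Fix $N_0$. For each $N\geq N_0$, divide time into consecutive windows of $NB$ slots. Raise an alarm as soon as, for some $N\geq N_0$ and $n\geq\Lambda^{3N}$, the average of $W_N$ over the first $n$ windows exceeds $1/2$.

The \emph{KL rate} of an attack is $\limsup_T\frac1T\mathcal{KL}(\Pb^T\|\Pb_0^T)$, where $\Pb^T$ and $\Pb_0^T$ are the laws of $r_{1:T}$. It is at most the corresponding rate for the estimator's full record.

\begin{prop}\label{monitor}
Suppose that a policy has a $(B,p,\Gamma,\Lambda)$-certificate. Let $q>0$ and
\begin{equation}
0<\kappa<\frac{\log(p\Gamma^q)}{4\log\Lambda}. \label{kappa}
\end{equation}
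\begin{itemize}
\item[i)] For any $\delta>0$ and large enough $N_0$, the probability of ever raising a false alarm is at most $\delta$. Under every attack, almost surely either an alarm is raised or
\begin{equation}
\frac1T\sum_{k=1}^T\|\tilde{x}_k\|^q\geq T^\kappa\quad\text{for all large }T. \label{poly}
\end{equation}
\item[ii)] Every stealthy attack has $J_e^{(q)}=\infty$.
\item[iii)] For all small enough $\epsilon>0$, every attack with KL rate at most $\epsilon$ has $J_e^{(q)}\geq\epsilon^{-\kappa}$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app_mon}.
\end{proof}

For the periodic policy it is enough to count departures from the schedule.

\begin{prop}\label{periodic}
Policy 1 has an $(L,p,\rho^L,\Lambda)$-certificate with $p=\bl_e^d$ and $\Lambda=(1+L/\lambda)/p$.
\end{prop}
\begin{proof}
Let $D$ be the sum over the window of $1-r_k/\lambda$ in scheduled slots and $r_k/\lambda$ in the other slots. Put $W=p^{-N}D$, so that $|W|\leq p^{-N}NL/\lambda\leq\Lambda^N$. Since $\gamma_k$ is independent of $\nu_k$ and $\F_s$ for $k>s$, the quantity $\E[D\mid\F_s]$ is the expected number of departures from the schedule. It vanishes for an honest sensor, which gives (\ref{C1}).

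With probability $p^N$ we have $\gamma_k^e=0$ in all scheduled slots. If this happens and there is no departure, the adversary's estimate equals a function of $\F_s$ and the channel variables. Apply (\ref{anti}) to that function with $\varepsilon=1/4$. The left side of (\ref{C2}) is then at least $\frac34p^N-\E[D\mid\F_s]$.
\end{proof}

\subsection{A certificate for the block threshold policy}\label{blocksec}
Suppose now that $\lambda_e\lambda_h<\lambda_a$. Under Policy 2, malware that wants to end an outage of the adversary must keep the sensor awake, and so must ignore ACKs. An honest sensor misses a fraction $1-\lambda_a/\lambda_h$ of the ACKs that the attacker hears. The adversary misses a larger fraction $\bl_e$ of the packets, that is,
\begin{equation}
\varrho\triangleq\frac{1-\lambda_a/\lambda_h}{\bl_e}<1. \label{varrho}
\end{equation}
This suggests that long outages are too frequent to be disguised as runs of lost ACKs.

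The estimator, however, does not know which ACKs the attacker heard. We overcome this by giving certain packet losses a negative weight. The weight is chosen so that, whatever the malware does afterwards, these losses cancel the receptions whose ACK went unheard.

Put $\chi=\lambda\lambda_h\bl_e$, and define $\alpha,\beta\geq0$ by
\begin{equation}
\begin{aligned}
\alpha&=\frac{1-\lambda_a}{\lambda_h\bl_e}\sum_{i=1}^L\bl^{i-1}\varrho^{L-i},\\
\alpha+\beta&=\frac{1}{\lambda_h\bl_e}\sum_{i=1}^L\bl^{i-1}\bl_e^{-(L-i)}.
\end{aligned}\label{ab}
\end{equation}
By (\ref{varrho}), $\alpha\to0$ as $L\to\infty$. We may therefore fix $L$, and then an integer $\mu\geq2$, such that
\begin{equation}
\bl^L+2\alpha\leq\tfrac12,\qquad 2^\mu\geq16\beta. \label{choice}
\end{equation}

Consider a window of $NB$ slots and put $m=\mu N$. A block is \emph{active} if it contains a reception. A slot is \emph{trailing} if an earlier slot of its block contains a reception. Let $\sigma$ be the last slot of the $m$th active block of the window, or the last slot of the window if there is no such block. Whether slot $k$ is trailing, and whether $k\leq\sigma$, depend only on the receptions before $k$. Define
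\begin{equation}
G_k=\begin{cases}
1/\chi,& r_k=1,\\
1,& r_k=0,\ k\text{ not trailing},\\
-\lambda(1-\lambda_h)/(\bl\chi),& r_k=0,\ k\text{ trailing}.
\end{cases}\label{G}
\end{equation}
With $k$ ranging over the window and $M=(\bl\chi)^{-Lm}$, set
\begin{equation}
\begin{aligned}
Z&=\one\{\text{at least $m$ active blocks}\}\prod_{k\leq\sigma}G_k,\\
D&=\sum_{k\leq\sigma,\ k\text{ trailing}}(1-r_k/\lambda),\\
W&=Z+3MD.
\end{aligned}\label{W}
\end{equation}
The term $Z$ responds to a sensor that stays awake too often. The term $D$ responds to one that falls silent within an active block.

\begin{thm}\label{block}
\textbf{(Certificate from acknowledgments):} Let $\lambda_e\lambda_h<\lambda_a$, and let $L,\mu$ satisfy (\ref{choice}). For every $t\geq1$, the statistic (\ref{W}) gives Policy 2 a $(B,p,\Gamma,\Lambda)$-certificate with
\begin{equation*}
p=\chi^{L\mu},\qquad\Gamma=\frac{\rho^B}{\mathrm{e}B^\mu},\qquad\Lambda=\frac{1+3L\mu/\lambda}{(\bl\chi)^{L\mu}}.
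\end{equation*}
In particular, $p$ and $\Lambda$ do not depend on $t$, while $\Gamma\to\infty$ as $t\to\infty$.
\end{thm}
\begin{proof}
See Appendix \ref{app_block}.
\end{proof}

\subsection{The secrecy region}
We can now state the main result.

\begin{thm}\label{exact}
\textbf{(Exact condition for perfect secrecy):} Under Assumption \ref{as}, perfect secrecy is attainable if and only if $\lambda_e<\max\{\lambda,\lambda_a/\lambda_h\}$. More precisely:
\begin{itemize}
\item[i)] If $\lambda_e<\lambda_a/\lambda_h$, then for any $q,\kappa>0$ some instance of Policy 2 has $J_l<\infty$ and satisfies all conclusions of Proposition \ref{monitor}.
\item[ii)] If $\lambda_e<\lambda$, some instance of Policy 1 has $J_l<\infty$ and satisfies those conclusions for $q=2$ and some $\kappa>0$.
\item[iii)] If neither inequality holds, every protocol admits a perfectly stealthy attack with $J_e=J_l$.
\end{itemize}
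\end{thm}
\begin{proof}
For i), use Proposition \ref{stable} and Theorem \ref{block}, with $t$ so large that (\ref{kappa}) holds.

For ii), take any $q>2\log\bl_e/\log\bl$; this includes $q=2$. Since $\rho^2\bl<1$, there are integers $1\leq d\leq L$ with
\begin{equation}
\frac{2\log\rho}{|\log\bl|}<\frac dL<\frac{q\log\rho}{|\log\bl_e|}. \label{duty}
\end{equation}
The first inequality gives $J_l<\infty$ by Proposition \ref{stable}. The second gives $p\Gamma^q>1$ in Proposition \ref{periodic}.

Part iii) is Theorem \ref{attack}.
\end{proof}

This does not contradict the negative result of \cite{lu}, which fixes a positive tolerance before the attack is chosen. For our policies, Proposition \ref{monitor} iii) shows that the adversary's error must diverge as the tolerated KL rate tends to zero.

The two terms in (\ref{main}) give scheduling policies different strengths of protection.

\begin{coro}\label{order}
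\textbf{(Critical moment order):} Let $0<q\leq2$ and
\begin{equation*}
q^\star=\begin{cases}0,&\lambda_e\lambda_h<\lambda_a,\\
2\min\{1,\log\bl_e/\log\bl\},&\lambda_e\lambda_h\geq\lambda_a.\end{cases}
\end{equation*}
If $q>q^\star$, some scheduling policy has $J_l<\infty$ and forces $J_e^{(q)}=\infty$ for every stealthy attack. If $q<q^\star$, every scheduling policy with $J_l<\infty$ admits a perfectly stealthy attack with $J_e^{(q)}<\infty$.
\end{coro}
\begin{proof}
The first claim follows from Theorem \ref{exact} i) or from the choice (\ref{duty}). The second follows from Theorem \ref{attack} and Proposition \ref{lowmoment}.
\end{proof}

\subsection{Robustness to the channel model}
The tests above use the exact channel parameters. When $\lambda_e\lambda_h<\lambda_a$, exact knowledge is not needed. Call $(\omega_k)$ a \emph{$\Delta$-perturbed channel} if it is independent of the process, measurements and seeds, and the conditional law of $\omega_k$ given $\omega_{1:k-1}$ is always within total variation distance $\Delta$ of the nominal law. Such a channel may drift, have memory, and correlate the different links.

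\begin{thm}\label{robust}
\textbf{(Robustness):} Let the nominal parameters satisfy Assumption \ref{as} and $\lambda_e\lambda_h<\lambda_a$. There exist $\Delta>0$, a scheduling policy with public randomness, and for each $\delta>0$ a sequential test, such that the following hold on every $\Delta$-perturbed channel. We have $J_l<\infty$, and the false alarm probability is at most $\delta$. Under every attack, almost surely either an alarm is raised or $\frac1T\sum_{k=1}^T\|\tilde{x}_k\|^2\to\infty$.
\end{thm}
\begin{proof}
See Appendix \ref{app_rob}.
\end{proof}

\section{Numerical example}\label{sec6}
The example of \cite{lu} has $\rho=1.3$, $\lambda=\lambda_e=0.6$ and $\lambda_a=0.95$. Under the fixed-tolerance criterion used there, the adversary obtains a bounded error. Theorem \ref{exact} shows that perfect secrecy against stealthy attacks is attainable for every $\lambda_e<1$ if ACKs are not overheard. If all ACKs are overheard, it is attainable exactly for $\lambda_e<0.95$.

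Take $\lambda_h=1$ and $\lambda_e=0.6$, so that $\chi=0.24$ and $\varrho=0.125$. For $L=2$, (\ref{ab}) gives $\alpha\approx0.066$ and $\beta\approx7.18$, and (\ref{choice}) holds with $\mu=7$. With $t=90$ we obtain $\log p\approx-19.98$ and $\log\Gamma\approx10.32$ in natural logarithms, so $p\Gamma^2>1$. Such a long sleep makes $J_l$ extremely large, although finite. The constants were chosen for a short proof and are not a practical design.

To illustrate Corollary \ref{order}, keep $\lambda=0.6$ and $\lambda_h=1$ but let $\lambda_a=0.5$. Then $q^\star=0$ for $\lambda_e<0.5$. It jumps to about $1.51$ at $\lambda_e=0.5$ and reaches $2$ at $\lambda_e=0.6$, where perfect secrecy is lost.

\section{Conclusions}\label{sec7}
For an unstable process observed over independent memoryless channels, we have characterized when perfect secrecy survives undetectable hacking of the sensor. If the adversary's channel is good enough to imitate both the forward channel and the ACK channel, no protocol protects the state. Otherwise, provided that the estimator can track the process, scheduling and a test on arrival times suffice.

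As in \cite{tgp17,leong,lu}, the secrecy obtained concerns averaged errors and is produced by rare long outages. It does not hide the state at typical times. We have not determined the best exponent in (\ref{poly}), or the smallest $J_l$ compatible with secrecy. The threshold for strongly correlated channels, or for feedback richer than ACKs, also remains open.

\appendices
\section{Proof of Proposition \ref{lowmoment}}\label{app_low}
Fix $1\leq n\leq k$. Let $K$ be the number of transmissions that the policy would make in slots $k-n+1,\dots,k$ if it were given no ACK in those slots. This number is $\F_{k-n}$-measurable. By the proof of Theorem \ref{attack}, it has the same law under $\Pb$ and $\Pb_0$.

An honest sensor gets no ACK without a reception, and the masked policy gets no ACK without an interception. Hence
\begin{equation*}
\Pb_0(\eta_k\geq n)=\E_0\bl^K,\qquad\Pb(\eta_k^e\geq n)=\E_0\bl_e^K.
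\end{equation*}
Since $\bl_e\leq\bl^\varsigma$ and $\varsigma\leq1$, Jensen's inequality gives $\Pb(\eta_k^e\geq n)\leq\Pb_0(\eta_k\geq n)^\varsigma$.

Put $\varepsilon_k=\E_0\|x_k-\hat{x}_k\|^2$, and let $\mathcal{H}$ be generated by $\F_{k-n}$ and all channel variables. The event $\{\eta_k\geq n\}$ belongs to $\mathcal{H}$, and on it $\hat{x}_k$ is $\mathcal{H}$-measurable. Lemma \ref{growth} i) gives $\varepsilon_k\geq c_0^2\rho^{2n}\Pb_0(\eta_k\geq n)/8$. Therefore
\begin{equation*}
\Pb(\eta_k^e\geq n)\leq(8\varepsilon_k/c_0^2)^\varsigma\rho^{-2\varsigma n}.
\end{equation*}
Since $q<2\varsigma\leq2$, Lemma \ref{growth} ii) and Jensen's inequality yield
\begin{align*}
\E\|\tilde{x}_k\|^q&\leq\sum_{n=0}^kc_1^{q/2}(n+1)^{qn_s}\rho^{qn}\,\Pb(\eta_k^e\geq n)\\
&\leq c(1+\varepsilon_k^\varsigma)\leq c(2+\varepsilon_k),
\end{align*}
with $c$ independent of $k$. Averaging over $k$ completes the proof.

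\section{Proof of Proposition \ref{monitor}}\label{app_mon}
We use Hoeffding's bound in its martingale form. Suppose that adapted variables $X_1,\dots,X_n$ take values in an interval of length $\ell$, and let $Y$ be their sum minus the sum of their conditional means. Then $\E\,\mathrm{e}^{\zeta Y}\leq\mathrm{e}^{n\zeta^2\ell^2/8}$ for all real $\zeta$. Consequently, for $x>0$, each of the events $Y\geq nx$ and $Y\leq-nx$ has probability at most $\mathrm{e}^{-2nx^2/\ell^2}$.

For a given $N$, let $W^j$ be the statistic of the $j$th window. Let $I^j$ indicate that $\|\tilde{x}_{jNB}\|\geq c_0\Gamma^N/4$.

i) By (\ref{C1}),
\begin{equation*}
\Pb_0\Big(\sum_{j\leq n}W^j>\frac n2\Big)\leq\exp\Big(-\frac{n}{32\Lambda^{2N}}\Big).
\end{equation*}
By (\ref{C2}), the variable $W^j+p^{-N}I^j\in[-\Lambda^N,2\Lambda^N]$ has conditional mean at least $3/4$ under any attack. Thus
\begin{equation*}
\Pb\Big(\sum_{j\leq n}(W^j+p^{-N}I^j)<\frac{5n}8\Big)\leq\exp\Big(-\frac{n}{288\Lambda^{2N}}\Big).
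\end{equation*}
Both bounds are summable over all pairs $(N,n)$ with $n\geq\Lambda^{3N}$. The first shows that the false alarm probability is at most $\delta$ for large $N_0$.

Apply the Borel-Cantelli lemma to the second bound. Almost surely on the event of no alarm,
\begin{equation*}
\sum_{j\leq n}I^j\geq np^N/8
\end{equation*}
for all large $N$ and all $n\geq\Lambda^{3N}$. Given a large $T$, take $N=\lfloor\log T/(4\log\Lambda)\rfloor$ and $n=\lfloor T/(NB)\rfloor$. Then $n\geq T/(2NB)\geq\Lambda^{3N}$, so
\begin{equation*}
\frac1T\sum_{k=1}^T\|\tilde{x}_k\|^q\geq\frac{(c_0/4)^q(p\Gamma^q)^N}{16NB}.
\end{equation*}
By (\ref{kappa}), this implies (\ref{poly}).

ii) If the attack triggers the alarm almost surely for every $N_0$, the intersection of these alarm events has $\Pb$-probability one and $\Pb_0$-probability zero. A stealthy attack therefore avoids the alarm with positive probability for some $N_0$. Then (\ref{poly}) and Fatou's lemma give $J_e^{(q)}=\infty$.

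iii) Take $N=\lfloor\log(1/\epsilon)/(4\log\Lambda)\rfloor$ and $\zeta=\Lambda^{-2N}/4$. Apply the Donsker-Varadhan inequality
\begin{equation*}
\E f\leq\mathcal{KL}(\Pb^T\|\Pb_0^T)+\log\E_0\mathrm{e}^f
\end{equation*}
with $T=nNB$ and $f=\zeta\sum_{j\leq n}(W^j-\frac14)$. By (\ref{C1}), $\log\E_0\mathrm{e}^f\leq n\zeta^2\Lambda^{2N}/2$. Since $\epsilon\leq\Lambda^{-4N}$,
\begin{equation*}
\limsup_{n\to\infty}\frac1n\sum_{j\leq n}\E W^j\leq\frac38+4NB\Lambda^{-2N}\leq\frac12
\end{equation*}
for small $\epsilon$. Now (\ref{C2}) gives
\begin{equation*}
J_e^{(q)}\geq\frac{(c_0/4)^q(p\Gamma^q)^N}{4NB},
\end{equation*}
which is at least $\epsilon^{-\kappa}$ for small $\epsilon$.

\section{Proof of Theorem \ref{block}}\label{app_block}
All probabilities and expectations in this appendix are conditional on $\F_s$.

At most $Lm$ factors of $Z$ differ from $1$, and each has modulus at most $1/(\bl\chi)$. Hence $|Z|\leq M$. Also $|D|\leq Lm/\lambda$, so $|W|\leq M(1+3NL\mu/\lambda)\leq\Lambda^N$.

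Let $F$ be the event that the sensor is silent in some trailing slot $k\leq\sigma$. Since $\gamma_k$ is independent of $\nu_k$ and the past,
\begin{equation}
\E D=\E\sum_{k\leq\sigma,\ k\text{ trailing}}(1-\nu_k)\geq\Pb(F). \label{PF}
\end{equation}

\emph{Step 1: the honest sensor.} An honest sensor transmits in all trailing slots, so $\E_0D=0$. Each block has one of four types: asleep, awake but not active, active without an ACK at the sensor, or active with an ACK at the sensor. The earlier types determine whether a block is asleep. In a sleeping block all $G_k$ equal $1$.

For an awake block, define the weight of a type as the expectation, given the past, of the block's product of $G_k$ times the indicator of that type. The inactive type has weight $\bl^L$. A first reception at position $i$ contributes $\bl^{i-1}\lambda/\chi$, or $\bl^{i-1}\lambda(1-\lambda_a)/\chi$ if its ACK is required to be lost. Each of the $L-i$ trailing slots contributes
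\begin{equation*}
\frac{\lambda-\lambda(1-\lambda_h)}{\chi}=\frac1{\bl_e},
\end{equation*}
or, if no ACK is allowed to reach the sensor,
\begin{equation*}
\frac{\lambda(1-\lambda_a)-\lambda(1-\lambda_h)}{\chi}=\varrho.
\end{equation*}
The two active types thus have the nonnegative weights $\alpha$ and $\beta$ of (\ref{ab}).

By iterated conditioning, $\E_0Z$ is a sum of products of weights. It runs over the feasible sequences of types that fit in the window and end at their $m$th active block. No such sequence is a prefix of another.

Replace $\alpha$ by $2\alpha$ and $\beta$ by $2^{3-\mu}\beta$. By (\ref{choice}), the new weights of an awake block add up to at most $1$, so the new sum is at most $1$. The window has $N(t+1)$ blocks, and each acknowledged block is followed by $t$ sleeping blocks. A sequence therefore contains at most $N$ acknowledged blocks. The replacement has multiplied its product by at least $2^{m-(\mu-2)N}=4^N$. Thus $\E_0W=\E_0Z\leq4^{-N}$, which proves (\ref{C1}).

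\emph{Step 2: a repaired attack.} Fix any attack. On the same probability space define a \emph{repaired run}. It applies the attack's rule to its own history, except that transmission is forced in each of its trailing slots in the window. This run is only a device of the proof, and the malware need not be able to implement it. We mark its variables with primes. Outside $F$ the two runs coincide through slot $\sigma=\sigma'$, so
\begin{equation}
\E Z'\leq\E Z+2M\,\Pb(F). \label{repair}
\end{equation}

Let $\mathcal{G}$ be generated by $\F_s$ and all $w_k,v_k,\theta_k$. Given $\mathcal{G}$, the repaired run is a deterministic function of the independent triples $(\gamma_k,h_k,\gamma_k^e)$ in the window. Let $S$ be the set of slots in which it transmits when all these triples equal $(1,1,0)$. Then $S$ is $\mathcal{G}$-measurable and is a union of final segments of blocks. Define
\begin{equation*}
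\mathcal{T}=\{(\gamma_k,h_k,\gamma_k^e)=(1,1,0)\text{ for all }k\in S\}.
\end{equation*}
Channel variables in silent slots have no effect. Hence, on $\mathcal{T}$, the repaired run transmits exactly in $S$. Moreover, $\Pb(\mathcal{T}\mid\mathcal{G})=\chi^{|S|}$.

Let $\mathcal{S}$ be the family of all unions of final segments that meet fewer than $m$ blocks of the window.

\emph{Step 3: cancellation.} We claim that
\begin{equation}
\E[Z'\mid\mathcal{G}]\geq\one\{S\notin\mathcal{S}\}. \label{cancel}
\end{equation}
Record the following data of the repaired run through slot $\sigma'$:
\begin{itemize}
\item in a slot that is not trailing, $(r_k',\,r_k'h_k,\,\nu_k'\gamma_k^e)$;
\item in a trailing slot, only $(\gamma_kh_k,\,\gamma_k^e)$.
\end{itemize}
Call this the \emph{reduced history}. Given $\mathcal{G}$, it contains everything that the malware observes. It also locates the first reception in each block. Its part before slot $k$ therefore determines $\nu_k'$, whether $k$ is trailing, and whether $k\leq\sigma'$. The whole reduced history determines the indicator in $Z'$.

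It follows that fixing a reduced history imposes a separate condition on each triple $(\gamma_k,h_k,\gamma_k^e)$. Under these conditions $G_k'$ is a function of $\gamma_k$ alone. The contribution of the history to $\E[Z'\mid\mathcal{G}]$ is thus its indicator times a product of one-slot expectations.

If the history has a trailing slot with $\gamma_kh_k=0$, the factor of that slot is a multiple of
\begin{equation*}
\lambda(1-\lambda_h)\cdot\frac1\chi-\bl\cdot\frac{\lambda(1-\lambda_h)}{\bl\chi}=0.
\end{equation*}
In every other history, all trailing slots have a reception and all $G_k'$ are positive. So every contribution is nonnegative.

Finally, suppose that $S\notin\mathcal{S}$, and consider the reduced history produced on $\mathcal{T}$. It has $m$ active blocks. Its factors are $\chi\cdot(1/\chi)$ in the slots of $S$ and $1$ in the other slots. It contributes exactly $1$, which proves (\ref{cancel}).

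\emph{Step 4: timing cannot compensate for the outage.} Each block has $L$ nonempty final segments, and $L/B=1/(t+1)$. Hence
\begin{align*}
|\mathcal{S}|&=\sum_{i<m}\binom{N(t+1)}{i}L^i\\
&\leq B^m\Big(1+\frac1{t+1}\Big)^{N(t+1)}\leq(\mathrm{e}B^\mu)^N.
\end{align*}
For a fixed $\Sigma\in\mathcal{S}$, let $\hat{x}^\Sigma$ be the adversary's estimate at time $s+NB$ when the sensor transmits exactly in $\Sigma$, an ACK is heard for every transmission, and nothing is intercepted in the window. This estimate is a function of $\F_s$ and the variables $\theta_k$.

Apply (\ref{anti}) to each $\hat{x}^\Sigma$ with $\varepsilon=(\mathrm{e}B^\mu)^{-N}/4$, and take a union bound. With probability at least $3/4$,
\begin{equation}
\|x_{s+NB}-\hat{x}^\Sigma\|\geq c_0\Gamma^N/4\quad\text{for all }\Sigma\in\mathcal{S}. \label{far}
\end{equation}
This event belongs to $\mathcal{G}$. Because it covers all $\Sigma$ at once, it does not matter how $S$ depends on the state.

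\emph{Step 5: conclusion.} Let $\mathcal{E}$ be the event that the actual run has fewer than $m$ active blocks in the window and that $\|\tilde{x}_{s+NB}\|\geq c_0\Gamma^N/4$.

Suppose that $S\in\mathcal{S}$, that (\ref{far}) and $\mathcal{T}$ hold, and that $F$ does not. Then $\sigma'$ is the end of the window and the two runs agree throughout it. The adversary's estimate is $\hat{x}^S$, so $\mathcal{E}$ occurs. For $S\in\mathcal{S}$ we have $\chi^{|S|}\geq\chi^{Lm}=p^N$. Using (\ref{cancel}), then (\ref{repair}), and then (\ref{PF}) with $p^{-N}\leq M$, we obtain
\begin{align}
\Pb(\mathcal{E})&\geq p^N\big(\tfrac34-\Pb(S\notin\mathcal{S})\big)-\Pb(F)\nonumber\\
&\geq p^N\big(\tfrac34-\E Z-(2M+p^{-N})\Pb(F)\big)\nonumber\\
&\geq p^N\big(\tfrac34-\E W\big). \label{strong}
\end{align}
This implies (\ref{C2}).

\section{Proof of Theorem \ref{robust}}\label{app_rob}
Keep $L,\mu,p,\Lambda$ from Theorem \ref{block}, and take $N=2$, so that $m=2\mu$. Let the public randomness be an i.i.d.\ sequence of positive integers $t_i$, with the probability of $t_i=t$ proportional to $\rho^{-3(t+1)L}$. Put $B_i=(t_i+1)L$. Divide time into consecutive epochs of lengths $2B_i$. In epoch $i$ the sensor starts awake and runs Policy 2 with $t=t_i$. Choose $\Delta>0$ such that
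\begin{equation}
\rho^2(\bl+\Delta)<1,\qquad3\Lambda^2\Delta mL/\lambda\leq\tfrac18. \label{Delta}
\end{equation}

\emph{Bounded error at the estimator.} Consider a reception in epoch $i$. Starting at most $B_i$ slots later, the honest sensor transmits continuously until the next reception. Given the $t_j$ and the past, the next $n$ slots contain no reception with probability at most $\min\{1,(\bl+\Delta)^{n-B_i}\}$. By Lemma \ref{growth} ii) and (\ref{Delta}), the expected total squared error until the next reception is at most $c_2B_i^{2n_s}\rho^{2B_i}$ for a constant $c_2$.

The time before the first reception contributes a constant. The first $T$ slots meet at most $T$ epochs, and epoch $i$ has at most $2B_i$ receptions. Therefore
\begin{equation*}
J_l\leq2c_2\,\E_0\big[B_1^{2n_s+1}\rho^{2B_1}\big]<\infty.
\end{equation*}

\emph{Stability of the certificate.} Condition on the $t_j$ and on the history up to the start of an epoch. The proof of Theorem \ref{block} applies after any such history if the channel within the epoch is nominal.

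Couple the perturbed channel, slot by slot, with a nominal one so that they differ in each slot with conditional probability at most $\Delta$. The two resulting runs agree until the channels differ in a slot with a transmission. The nominal run has at most $mL$ receptions through slot $\sigma$, so its expected number of transmissions through $\sigma$ is at most $mL/\lambda$. The runs therefore separate by slot $\sigma$ with probability at most $\Delta mL/\lambda$. This bound holds for every attack and does not depend on $t_i$.

If the runs do not separate by slot $\sigma$, they give the same values of $W$ and $\one_{\mathcal{E}}$. Both $W$ and $W+p^{-2}\one_{\mathcal{E}}$ lie in $[-\Lambda^2,2\Lambda^2]$. By (\ref{C1}), (\ref{strong}) and (\ref{Delta}), the perturbed channel satisfies
\begin{equation}
\E_0[W\mid\F_s]\leq\tfrac38,\qquad\E[W+p^{-2}\one_{\mathcal{E}}\mid\F_s]\geq\tfrac58. \label{pert}
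\end{equation}

\emph{The test.} Raise an alarm if, for some $t$ and some $n\geq n_t$, the average of $W$ over the first $n$ epochs with $t_i=t$ exceeds $1/2$. By (\ref{pert}) and Hoeffding's bound, the false alarm probability is at most
\begin{equation*}
\sum_{t\geq1}\sum_{n\geq n_t}\exp\big(-n/(128\Lambda^4)\big).
\end{equation*}
We choose the $n_t$ so that this sum is at most $\delta$.

Now fix $t$ and put $B=(t+1)L$. Apply (\ref{pert}) and the strong law for bounded martingale differences. Almost surely on the event of no alarm, $\mathcal{E}$ occurs in a lower asymptotic fraction at least $p^2/8$ of the epochs with $t_i=t$. These epochs occur at a rate per slot proportional to $\rho^{-3B}$. Each occurrence of $\mathcal{E}$ gives a squared error of at least $c_0^2\Gamma^4/16$. Hence
\begin{equation*}
\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\|\tilde{x}_k\|^2\geq c_3\rho^{-3B}\Gamma^4=\frac{c_3\rho^B}{(\mathrm{e}B^\mu)^4},
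\end{equation*}
with $c_3>0$ independent of $t$. Letting $t\to\infty$ completes the proof.

\end{document}
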